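\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Exact penalty functions with dimension-free smoothness:\\ a sharp bound on the number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, how many parameters an exact penalty function needs for its higher
derivatives to be bounded independently of the dimension. We consider penalty terms $\varphi(x,p)$, $x \in \R^n$,
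$p \in \R^k$, that majorize $|p|$ and the Euclidean distance to the feasible set, and that do not exceed $2|p|$ at each
feasible point for a suitable $p$ of any prescribed norm. Derivatives are measured in a scale-invariant way on the set
$\{ \varphi < 4|p| \}$, and the first derivative is required to be at most a fixed, sufficiently large $L$. No convexity
is assumed. If $k \le c n/(L \ln L)$ and the second derivative stays bounded, then already for the constraints $x \le 0$
the third derivative grows at least like $\sqrt{n}$, a rate that one parameter achieves. If
$k \ge 1 + C n/(L \ln L)$, then every nonempty closed set has such a penalty term with dimension-free bounds on the
derivatives of every order. The lower bound is obtained by replacing the noise of a Langevin diffusion with a
non-Gaussian one, and the matching example is built from multiple packings of balls.
\end{abstract}

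\section{Introduction}

An exact penalty function turns a constrained optimization problem into one unconstrained problem with the same
solutions. The usual price is a loss of differentiability, and the usual remedy is an extra parameter. One can smooth a
nonsmooth penalty term and let the smoothing parameter tend to zero \cite{PinarZenios}. One can also follow Huyer and
Neumaier \cite{HuyerNeumaier} and treat the parameter as a new variable, as in the singular penalty term
$d(x,\Omega)^2/p + p$ for a feasible set $\Omega$ (see also \cite{WangMaZhou,DolgopolikSmooth}). Dolgopolik
\cite{Dolgopolik} placed both constructions in a general theory of \textit{parametric penalty functions}
$f(x) + \lambda \varphi(x,p)$. In this theory $p$ ranges over an arbitrary metric space, and exactness depends only on
$\inf_p \varphi(x,p)$. The concrete penalty terms in \cite{Dolgopolik}, however, all have a scalar parameter. Since
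parameters are introduced for the sake of smoothness, it is natural to ask how much smoothness a larger parameter space
can provide.

The question becomes nontrivial at the third derivative, that is, at the Lipschitz constant of the Hessian. Lasry and
Lions \cite{LasryLions} showed how to approximate Lipschitz functions by functions with a Lipschitz gradient, with bounds
independent of the dimension. By the results of Wells \cite{Wells} and of Nemirovskii and Semenov
\cite{NemirovskiiSemenov}, there is no such approximation with a uniformly continuous Hessian. The example of Wells is
built on the nonpositive cone of $\ell_2$, so the obstruction appears for the simplest inequality constraints
$x_i \le 0$, $1 \le i \le n$. On the other hand, $n$ squared slack variables (see, e.g., \cite{DingWright}) remove it,
since $\sum_i (x_i + p_i^2)^2$ is quadratic in $x$. We are not aware of published results for the range between these
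two extremes.

The aim of this article is to locate the transition. We study a class of penalty terms with $k$ real parameters, which
we call \textit{admissible} (Definition~\ref{Def_Admissible}). They are normalized by the inequality
$\varphi(x,p) \ge \max\{ d(x,\Omega), |p| \}$, and every feasible point must have penalty at most $2|p|$ for some $p$ of
any given norm. Their smoothness is measured by the numbers $M_s = \sup |p|^{s-1} \| D^s \varphi \|$, where the supremum
is taken over the set $\{ \varphi < 4|p| \}$. For a fixed large $L$ and $M_1 \le L$, we prove that the transition occurs
at
$$
  k \asymp \frac{n}{L \ln L}.
$$
Below a small multiple of this value, an admissible term for the orthant with bounded $M_2$ has $M_3$ at least of order
$\sqrt{n}$. Thus the extra parameters do not improve on the order attained by a smoothed Huyer--Neumaier term. Above a
large multiple of it, every nonempty closed set has an admissible term for which each $M_s$ is bounded independently of
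$n$. In particular, an arbitrarily small fixed fraction of $n$ parameters is enough for dimension-free smoothness, while
$o(n)$ parameters are not. The terms that we construct serve to show that the lower bound is sharp. They are not
proposed as a numerical tool.

The order $n/L$ in the threshold does not come from concentration of measure. For the Gaussian measure with covariance
$I/n$, concentration controls an $L$-Lipschitz function that is small on a set of measure $\exp(-cn/L^2)$, whereas we
must handle sets of measure $\exp(-cn/L)$. We observe that a weak drift suffices to keep a diffusion where such a
function is small on average, and we apply Lindeberg's replacement method \cite{Lindeberg} to the noise that drives the
diffusion. The link between central limit theorems and lower bounds for derivatives is classical (see, e.g.,
\cite{Bentkus}). The origins of the other tools are indicated where they are used.

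Section~\ref{Sect_Prelim} introduces admissible penalty terms and gives a one-parameter example. The lower bound is
proved in Section~\ref{Sect_Lower}, along with a variant for slack-type variables that needs no regularity in $p$.
Section~\ref{Sect_Upper} contains the matching construction.

\section{Preliminaries}
\label{Sect_Prelim}

This section fixes the class of penalty terms and the way in which their smoothness is measured.

We write $|\cdot|$ for the Euclidean norm, $d(x,\Omega)$ for the Euclidean distance to a set, and $\| D^s u \|$ for the
operator norm of the $s$-th derivative. Put $\R^n_- = \{ x \in \R^n \mid x_i \le 0 \text{ for all } i \}$. The letter $C$
denotes absolute constants, and any dependence on other quantities is indicated, as in $C(s,L)$. We fix a $C^\infty$
function $\theta$ such that $\theta = 0$ on $(-\infty,0]$, $\theta = 1$ on $[1,+\infty)$ and $0 \le \theta' \le 2$, and
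set $\theta(+\infty) = 1$. The standard normal distribution function is denoted by $\Phi$.

Let $\Omega \subset \R^n$ be nonempty and closed, and consider the problem
$$
  \min f(x) \quad \text{subject to} \quad x \in \Omega. \eqno{(\mathcal{P})}
$$
We assume that its optimal value $f^*$ is attained. Following \cite{Dolgopolik}, with parameter space $\R^k$ and
distinguished parameter $p_0 = 0$, we call $F_\lambda(x,p) = f(x) + \lambda \varphi(x,p)$ \textit{exact} if, for all
sufficiently large $\lambda$, its global minimizers are precisely the pairs $(x^*,0)$ with $x^*$ solving
$(\mathcal{P})$.

\begin{definition} \label{Def_Admissible}
A lower semicontinuous (l.s.c.) function $\varphi \colon \R^n \times \R^k \to [0,+\infty]$ is an \textit{admissible
penalty term for $\Omega$ with $k$ parameters} if the following conditions hold:
\begin{enumerate}
\item[(A1)] $\varphi(x,0) = 0$ for $x \in \Omega$, and $\varphi(x,p) \ge \max\{ d(x,\Omega), |p| \}$ for all $(x,p)$;
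\item[(A2)] for any $x \in \Omega$ and $t > 0$ there is $p$ with $|p| = t$ and $\varphi(x,p) \le 2t$;
\item[(A3)] the set $U = \{ (x,p) \mid \varphi(x,p) < 4|p| \}$ is open, and $\varphi$ is of class $C^3$ on $U$.
\end{enumerate}
If $\varphi$ is of class $C^s$ on $U$, its \textit{smoothness constant} of order $s$ is
$$
  M_s(\varphi) = \sup_{(x,p) \in U} |p|^{s-1} \| D^s \varphi(x,p) \|,
$$
where the derivative is taken jointly in $(x,p)$.
\end{definition}

The factor $|p|^{s-1}$ makes $M_s$ invariant under a simultaneous change of the units of $x$, $p$ and $\varphi$. The
next statement explains the roles of (A1) and of the set $U$.

\begin{proposition} \label{Prp_Exact}
Let $\varphi$ be admissible, and let $f$ be Lipschitz continuous with constant $L_f$. Then $F_\lambda$ is exact, and any
$\lambda > L_f$ is sufficiently large. If $\lambda > 4 L_f$ and $t > 0$, then $U$ contains every pair $(x,p)$ such that
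$|p| = t$ and
$$
  F_\lambda(x,p) \le \inf\big\{ F_\lambda(x',p') \mid x' \in \R^n, \ |p'| = t \big\} + \lambda t.
$$
\end{proposition}

\begin{proof}
One has $f(x) \ge f^* - L_f d(x,\Omega)$. Hence (A1) gives $F_\lambda \ge f^* + (\lambda - L_f) \varphi$, which proves the
first claim. By (A2) the infimum above is at most $f^* + 2\lambda t$. Therefore
$\varphi(x,p) \le 3 \lambda t/(\lambda - L_f) < 4t$.
\end{proof}

\begin{remark}
The inequality $\varphi \ge d(\cdot,\Omega)$ is also necessary for the first claim, as the choice
$f = -d(\cdot,\Omega)$ shows. The inequality $\varphi \ge |p|$ is the linear case of the growth condition in the
localization principle of \cite{Dolgopolik}. Condition (A2) says that every feasible point can be reached within the
smooth region at every accuracy; without it $U$ could be empty. Both (A1) and (A2) hold for the Huyer--Neumaier term
$d(x,\Omega)^2/|p| + |p|$. They also hold for the sum of $|p|$ and any upper approximation of $d(\cdot,\Omega)$, in the
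sense of \cite[Section~5]{Dolgopolik}, whose error is at most $|p|$.
\end{remark}

\begin{example} \label{Ex_OneParameter}
Let $\Omega = \R^n_-$ and $k = 1$. Put $\rho(\tau) = \int \max\{ \tau + s, 0 \}^2 \, d\Phi(s)$. Then
$$
  \rho(\tau) \ge \max\{ \tau, 0 \}^2, \quad (\rho')^2 \le 4\rho, \quad \rho - \tau \rho' = 2\Phi - \rho, \quad
  \rho'' = 2\Phi,
$$
and $\rho \le 1/2$ on $(-\infty,0]$. For $t = |p| > 0$ define
$$
  \varphi(x,p) = t + \frac{t}{n} \sum_{i=1}^n \rho(u_i), \qquad u_i = \frac{\sqrt{n}\, x_i}{t},
$$
and let $\varphi(\cdot,0)$ be $0$ on $\Omega$ and $+\infty$ elsewhere. Since $\varphi \ge t + d(x,\Omega)^2/t$, this term is
admissible. On $U$ the average of the numbers $\rho(u_i)$ is less than $3$. Hence $|\nabla_x \varphi|^2 \le 12$ and
$|\partial_t \varphi| \le 3$ there, so that $M_1(\varphi) \le 5$. For a unit direction $(h,\sigma)$ in the variables
$(x,t)$, put $v_i = \sqrt{n} h_i - \sigma u_i$. The second and third derivatives in this direction are
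$$
  \frac{1}{nt} \sum_i \rho''(u_i) v_i^2 \quad \text{and} \quad
  \frac{1}{nt^2} \sum_i \big( \rho'''(u_i) v_i^3 - 3\sigma \rho''(u_i) v_i^2 \big).
$$
As $\tau^2 \rho''(\tau) \le 2\rho(\tau) + C$ and $(1 + |\tau|^3) \rho'''(\tau) \le C$, one gets $M_2(\varphi) \le C$ and
$M_3(\varphi) \le C\sqrt{n}$.
\end{example}

\section{Penalty terms with few parameters}
\label{Sect_Lower}

Here we show that the order $\sqrt{n}$ in Example~\ref{Ex_OneParameter} persists for up to $cn/(L \ln L)$ parameters.
The main step is a result on the sublevel sets of a single smooth function.

\subsection{Auxiliary results}

The first lemma is Lindeberg's inequality \cite{Lindeberg}.

\begin{lemma} \label{Lmm_Lindeberg}
Let each of the random vectors $V, V' \in \R^n$ have independent identically distributed coordinates with finite third
moments. Suppose that $\E V_1 = \E V'_1$ and $\E V_1^2 = \E (V'_1)^2$. If $u \in C^3(\R^n)$ and $\| D^3 u \| \le H$, then
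$$
  |\E u(V) - \E u(V')| \le \frac{nH}{6} \big( \E |V_1|^3 + \E |V'_1|^3 \big).
$$
\end{lemma}

\begin{proof}
Take $V$ and $V'$ independent and exchange their coordinates one at a time. At each step expand $u$ to the second order
in the coordinate being exchanged, about the value $0$. The expectations of the two Taylor polynomials coincide, and the
remainders give the bound.
\end{proof}

We shall apply this inequality to functions composed with proximal maps. A proximal map has one derivative fewer than
the function that defines it. The next lemma recovers this derivative at the cost of a small uniform error. It reads the
value of a function at a minimizer off the optimal value of a perturbed problem, a device familiar from universality
proofs in statistics (see, e.g., \cite{MontanariSaeed}).

Denote by $\mathcal{S}(A,H)$ the class of $C^3$ functions $u$ on a Euclidean space such that $\| Du \| \le A$,
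$\| D^2 u \| \le A$ and $\| D^3 u \| \le AH$ everywhere. For $q \in \mathcal{S}(1/2,H)$ the function
$y \mapsto q(y) + |x-y|^2/2$ is strongly convex with modulus $1/2$. Let $J_q(x)$ be its minimizer and $e_q(x)$ its
minimal value. Thus $J_q = (I + \nabla q)^{-1}$, and $e_q$ is the Moreau envelope of $q$.

\begin{lemma} \label{Lmm_Moreau}
Let $q \in \mathcal{S}(1/4,H)$, $u \in \mathcal{S}(A,H)$ with $A \ge 1$, and $0 < \delta \le 1/4$. Then there exists
$\widetilde{u} \in \mathcal{S}(8A^2/\delta, H)$ such that $|\widetilde{u} - u \circ J_q| \le \delta$ everywhere.
\end{lemma}

\begin{proof}
Let $r \in \mathcal{S}(1/2,H)$. By the inverse function theorem $J_r$ is of class $C^2$, and
$DJ_r = (I + D^2 r(J_r))^{-1}$ has norm at most $2$. Furthermore,
\begin{gather*}
  \nabla e_r = I - J_r = \nabla r \circ J_r, \qquad D^2 e_r = I - DJ_r, \\
  D^3 e_r[h_1,h_2,h_3] = D^3 r(J_r)[DJ_r h_1, DJ_r h_2, DJ_r h_3].
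\end{gather*}
Hence $e_r \in \mathcal{S}(4,H)$.

Put $\tau = \delta/A^2$. Then $q + \tau u \in \mathcal{S}(1/2,H)$, and so
$\widetilde{u} = (e_{q + \tau u} - e_q)/\tau$ belongs to $\mathcal{S}(8/\tau,H)$. Testing the minimum that defines
$e_{q+\tau u}(x)$ at the point $J_q(x)$ gives $\widetilde{u}(x) \le u(J_q(x))$. In the other direction, strong convexity
and the Lipschitz continuity of $u$ yield
$$
  e_{q+\tau u}(x) \ge e_q(x) + \tau u(J_q(x)) + \min_{s \ge 0} \Big( \frac{s^2}{4} - \tau A s \Big)
  = e_q(x) + \tau u(J_q(x)) - \tau^2 A^2.
$$
Thus $\widetilde{u}(x) \ge u(J_q(x)) - \delta$.
\end{proof}

\subsection{Sublevel sets of smooth functions}

Let $\gamma$ be the centred Gaussian measure on $\R^n$ with covariance $I/n$. For $a \ge 1$ consider the shifted orthant
$\Omega_a = \{ y \in \R^n \mid y_i \le a/\sqrt{n} \text{ for all } i \}$. By Chebyshev's inequality,
\begin{equation} \label{OrthantMeasure}
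  \gamma(\Omega_a) = \Phi(a)^n \ge \Big( 1 - \frac{1}{2a^2} \Big)^n \ge e^{-n/a^2}.
\end{equation}

\begin{proposition} \label{Prp_Sublevel}
For any $a \ge 1$ and $K \ge \ell \ge 1$ there exist $c > 0$ and $n_0$ with the following property. Let $n \ge n_0$, and
let $\psi \colon \R^n \to [0,1]$ be a $C^3$ function such that
\begin{enumerate}
\item $\| D\psi \| \le \ell$, $\| D^2 \psi \| \le K$ and $\| D^3 \psi \| \le H$ everywhere;
\item $\psi(y) = 1$ whenever $d(y,\Omega_a) \ge 1/2$;
\item $\gamma\{ \psi \le 1/10 \} \ge \exp( -n/(100\ell) )$.
\end{enumerate}
Then $H \ge c\sqrt{n}$.
\end{proposition}

\begin{proof}
Put $\beta = 1/(10\ell)$ and $\kappa = \beta K$, so that $\beta |\nabla \psi| \le 1/10$. For a random vector $Y$ write
$\| Y \|_2 = (\E |Y|^2)^{1/2}$.

\textit{Step 1: a stationary diffusion.} Let $\mu$ be the probability measure with density
$e^{-\beta n \psi}/\mathcal{Z}$ with respect to $\gamma$. By the third assumption,
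$\mathcal{Z} \ge e^{-\beta n/10} e^{-n/(100\ell)} = e^{-\beta n/5}$. Jensen's inequality gives
$\exp( \beta n \int \psi \, d\mu ) \le \int e^{\beta n \psi} d\mu = 1/\mathcal{Z}$, whence $\int \psi \, d\mu \le 1/5$.

Let $B$ be a standard Brownian motion in $\R^n$, and let $Y_0$ be independent of $B$ with law $\mu$. The Langevin
equation
$$
  dY_t = -\big( Y_t + \beta \nabla \psi(Y_t) \big) dt + \sqrt{2/n} \, dB_t
$$
has the globally Lipschitz drift $-\nabla W$, where $W(y) = |y|^2/2 + \beta \psi(y)$. Such an equation has a unique strong
solution and preserves the probability measure with Lebesgue density proportional to $e^{-nW}$ (see, e.g.,
\cite{RobertsTweedie}). This measure is $\mu$. Integration by parts gives
$\int \langle y, \nabla W(y) \rangle \, d\mu = 1$, and therefore $\| Y_t \|_2^2 \le 1 + \| Y_t \|_2/10$. Thus
\begin{equation} \label{Stationary}
  \E \psi(Y_t) \le 1/5, \qquad \| Y_t \|_2 \le 2 \qquad \forall t \ge 0.
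\end{equation}

\textit{Step 2: discretization.} Let $m$ be a positive integer such that $h = 5/m$ satisfies $h \le 1/2$ and
$\kappa h \le 1/4$. For $0 \le j < m$ put $\xi_j = \sqrt{2/n}\,(B_{(j+1)h} - B_{jh})$. Define $Z_0 = Y_0$ and
$Z_{j+1} = J_{h\beta\psi}( (1-h) Z_j + \xi_j )$, that is,
\begin{equation} \label{Scheme}
  Z_{j+1} = (1-h) Z_j - h\beta \nabla\psi(Z_{j+1}) + \xi_j.
\end{equation}
By \eqref{Stationary}, $\| Y_s - Y_t \|_2 \le 2.1 h + \sqrt{2h} \le 4\sqrt{h}$ whenever $|s-t| \le h$. Consequently the
vectors $Y_{jh}$ satisfy \eqref{Scheme} up to a remainder of norm $\| \cdot \|_2$ at most $4(1+\kappa) h^{3/2}$. The errors
$\varepsilon_j = \| Z_j - Y_{jh} \|_2$ therefore obey
$$
  \varepsilon_0 = 0, \qquad (1 - \kappa h) \varepsilon_{j+1} \le \varepsilon_j + 4(1+\kappa) h^{3/2},
$$
which gives $\varepsilon_m \le 20 (1+\kappa) e^{10\kappa} \sqrt{h}$. Fix $m$, depending only on $\ell$ and $K$, so large
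that $\ell \varepsilon_m \le 1/10$. Then
\begin{equation} \label{GaussianNoise}
  \E \psi(Z_m) \le 0.3.
\end{equation}

\textit{Step 3: the endpoint as a function of one Gaussian vector.} Put
$$
  \alpha_j = (1-h)^{m-1-j}, \qquad V = \sum_{j=0}^{m-1} \alpha_j \xi_j, \qquad
  b_j = \frac{\alpha_j}{\sum_i \alpha_i^2} \in (0,1], \qquad \xi_j^\perp = \xi_j - b_j V.
$$
The vector $V$ is centred Gaussian with covariance $\sigma^2 I/n$, where
$$
  \sigma^2 = 2h \sum_j \alpha_j^2 = \frac{1 - (1-h)^{2m}}{1 - h/2} \in [1 - e^{-10}, 2].
$$
It is uncorrelated with each $\xi_j^\perp$, and hence independent of
$\omega = (Z_0, \xi_0^\perp, \ldots, \xi_{m-1}^\perp)$. For $v \in \R^n$ let $Z_m(v)$ be the result of the recursion
\eqref{Scheme} with $\xi_j$ replaced by $\xi_j^\perp + b_j v$. In particular, $Z_m(V) = Z_m$. Observe that
$\sum_j \alpha_j (\xi_j^\perp + b_j v) = v$ and $h \sum_j \alpha_j \le 1$. Unrolling the recursion, we obtain
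\begin{equation} \label{SmallDrift}
  |Z_m(v) - v| \le e^{-5} |Z_0| + 1/10 \qquad \forall v \in \R^n.
\end{equation}

Fix $\omega$. On $\R^n \times \R^n$ consider the functions $u(z,v) = \psi(z)$ and $q(z,v) = h\beta\psi(z)$, and the affine
maps
$$
  T_j(z,v) = \big( (1-h) z + \xi_j^\perp + b_j v, \ v \big).
$$
Then $u \in \mathcal{S}(K,H)$, $q \in \mathcal{S}(1/4,H)$, and
$$
  \psi(Z_m(v)) = \big( u \circ J_q \circ T_{m-1} \circ \cdots \circ J_q \circ T_0 \big)(Z_0, v).
$$
The linear part of $T_j$ has norm at most $2$, so composition with $T_j$ maps $\mathcal{S}(A,H)$ into
$\mathcal{S}(8A,H)$. Apply Lemma~\ref{Lmm_Moreau} $m$ times, from left to right, with $\delta = 1/(10m)$. This produces a
function $u_\omega \in \mathcal{S}(A_*,H)$ on $\R^n$ such that
\begin{equation} \label{Surrogate}
  |u_\omega(v) - \psi(Z_m(v))| \le 1/10 \qquad \forall v \in \R^n.
\end{equation}
The constant $A_*$ depends only on $K$ and $m$. In particular, it does not depend on $n$, $H$ or $\omega$.

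\textit{Step 4: replacing the noise.} Put $R = 10a$. Let $\zeta_1, \ldots, \zeta_n$ be independent of each other and of
$\omega$, and let each equal $R$ with probability $1/(1+R^2)$ and $-1/R$ otherwise. Then $\E \zeta_i = 0$,
$\E \zeta_i^2 = 1$ and $\E |\zeta_i|^3 \le R$. Set $V' = \sigma \zeta/\sqrt{n}$. Apply Lemma~\ref{Lmm_Lindeberg} to
$u_\omega$, use \eqref{Surrogate}, and then average over $\omega$. Since $\sigma^3 \le 3$, the result is
\begin{equation} \label{Comparison}
  \E \psi(Z_m(V')) - \E \psi(Z_m(V)) \le 0.2 + \frac{A_* (R+2) H}{2\sqrt{n}}.
\end{equation}

The number $\nu$ of indices $i$ with $\zeta_i = R$ is binomial with mean at least $0.99 n/R^2$. If $n \ge n_0(a)$, then
$\nu \ge 0.81 n/R^2$ with probability at least $0.95$. In that case
$$
  d(V', \Omega_a) = \sqrt{\nu/n} \, (\sigma R - a) \ge 0.9 \,(0.99 - 0.1) > 0.8.
$$
By \eqref{Stationary}, $|Z_0| \le 10$ with probability at least $0.96$, and then \eqref{SmallDrift} gives
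$|Z_m(V') - V'| < 0.2$. When both events occur, $d(Z_m(V'), \Omega_a) > 1/2$, and so $\psi(Z_m(V')) = 1$. Hence
$\E \psi(Z_m(V')) \ge 0.9$. Together with \eqref{GaussianNoise} and \eqref{Comparison}, this yields
$H \ge 0.8 \sqrt{n}/(A_*(R+2))$.
\end{proof}

\subsection{Lower bounds for penalty terms}

It remains to find one parameter value that serves a large enough part of the feasible set.

\begin{theorem} \label{Thrm_Lower}
For any $L \ge 3$ and $K \ge 1$ there exist $c > 0$ and $n_0$, depending only on $L$ and $K$, with the following
property. Suppose that
\begin{equation} \label{FewParameters}
  n \ge n_0, \qquad 1 \le k \le \frac{n}{15000 \, L \ln L}.
\end{equation}
Then every admissible penalty term $\varphi$ for $\R^n_-$ with $k$ parameters, $M_1(\varphi) \le L$ and
$M_2(\varphi) \le K$ satisfies $M_3(\varphi) \ge c\sqrt{n}$.
\end{theorem}

\begin{proof}
We may assume that $M_3(\varphi)$ is finite. Put $\ell = 12L$ and $a = 20\ell$. The affine map
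$x(y) = 6( y - a n^{-1/2} (1, \ldots, 1) )$ takes $\Omega_a$ onto $\R^n_-$. Define
\begin{equation} \label{Cutoff}
  \psi_p(y) = \theta\big( \varphi(x(y),p) - 2 \big).
\end{equation}
This function is of class $C^3$ in $(y,p)$ for $|p| > 3/4$. Indeed, the points where $\varphi \le 3$ lie in $U$, while the
set where $\varphi > 3$ is open and $\psi_p = 1$ on it. For $|p| = 1$ the chain rule gives
\begin{equation} \label{CutoffBounds}
  \| D\psi_p \| \le \ell, \quad \| D^2 \psi_p \| \le C(K + L^2), \quad
  \| D^3 \psi_p \| \le C\big( M_3(\varphi) + KL + L^3 \big),
\end{equation}
where the derivatives are taken in $y$ and $C$ is an absolute constant factor. The gradient in $p$ has norm at most
$2L$. If $d(y,\Omega_a) \ge 1/2$, then $\varphi(x(y),p) \ge 3$ by (A1), so $\psi_p(y) = 1$.

Choose a $1/(40L)$-net $\mathcal{N}$ of the unit sphere of $\R^k$ with at most $(120L)^k$ points; for $k = 1$ it is the
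whole sphere. By (A2), for every $y \in \Omega_a$ there is a unit vector $p$ with $\psi_p(y) = 0$. Moving along a great
circle to the nearest point $w \in \mathcal{N}$, we get $\psi_w(y) \le \pi/40 < 1/10$. Thus the sets
$\{ \psi_w \le 1/10 \}$, $w \in \mathcal{N}$, cover $\Omega_a$. In particular, for some $w$,
\begin{equation} \label{LargeSublevel}
  \gamma\{ \psi_w \le 1/10 \} \ge (240L)^{-k} \gamma(\Omega_a).
\end{equation}
Since $L \ge 3$, one has $\ln(240L) \le 6 \ln L$, and \eqref{FewParameters} gives $k \ln(240L) \le n/(200\ell)$. By
\eqref{OrthantMeasure}, $\gamma(\Omega_a) \ge \exp(-n/(200\ell))$. Hence $\psi_w$ satisfies all the assumptions of
Proposition~\ref{Prp_Sublevel}, with $a$, $\ell$ and the bound on the second derivative depending only on $L$ and $K$. By
\eqref{CutoffBounds}, $M_3(\varphi) + KL + L^3 \ge c'\sqrt{n}$ for all large $n$, where $c' = c'(L,K) > 0$. Enlarging
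$n_0$ completes the proof.
\end{proof}

In the proof above, the number of parameters was exploited through the Lipschitz continuity of $\varphi$ in $p$. Slack
variables have no preferred scale, but their values are typically continuous functions of a feasible point. For
instance, $\varphi(x,p) = 1 + \sum_i (x_i + p_i^2)^2$ equals $1$ at $p_i = \sqrt{-x_i}$. The same lower bound holds in
this situation, with no regularity in $p$. We state it at a fixed accuracy, normalized to one.

\begin{theorem} \label{Thrm_LowerSelection}
For any $L \ge 3$ and $K \ge 1$ there exist $c > 0$ and $n_0$ such that the following holds under
\eqref{FewParameters}. Let $Q \subset \R^k$, and for each $p \in Q$ let $\varphi(\cdot,p) \ge d(\cdot,\R^n_-)$ be an l.s.c.
function. Suppose that
\begin{enumerate}
\item for each $p \in Q$ the set $\{ x \mid \varphi(x,p) < 4 \}$ is open, and on this set $\varphi(\cdot,p)$ is of class
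$C^3$ with the norms of its first three derivatives bounded by $L$, $K$ and $H$, respectively;
\item there is a continuous map $\mathsf{p} \colon \R^n_- \to Q$ with $\varphi(x,\mathsf{p}(x)) \le 2$ for all
$x \in \R^n_-$.
\end{enumerate}
Then $H \ge c\sqrt{n}$.
\end{theorem}

\begin{proof}
Define $\ell$, $a$, $x(y)$ and $\psi_p$ as in the previous proof. It is enough to establish \eqref{LargeSublevel} for some
$w \in Q$. We use Gromov's Gaussian waist inequality (\cite{Gromov}; see \cite[Theorem~1.1]{Klartag}). In our
normalization it states that every continuous map $\R^n \to \R^k$, $1 \le k \le n$, has a fibre $E$ such that
$$
  \gamma\{ y \mid d(y,E) \le \delta \} \ge \gamma_k\{ z \in \R^k \mid |z| \le \delta\sqrt{n} \} \qquad \forall \delta > 0,
$$
where $\gamma_k$ is the standard Gaussian measure on $\R^k$.

The function $\chi(\tau) = \Phi^{-1}(\Phi(a)\Phi(\tau))$ satisfies $\chi(\tau) \le \tau$. Since $\Phi'/\Phi$ is decreasing,
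$$
  0 < \chi'(\tau) = \frac{(\Phi'/\Phi)(\tau)}{(\Phi'/\Phi)(\chi(\tau))} \le 1.
$$
Hence the map $T$ with coordinates $T(y)_i = \chi(\sqrt{n} y_i)/\sqrt{n}$ is $1$-Lipschitz. It pushes $\gamma$ forward to
$\gamma$ conditioned on $\Omega_a$. Apply the waist inequality to $y \mapsto \mathsf{p}(x(T(y)))$, and let $E$ be the
resulting fibre over a point $w \in Q$. Then $\psi_w \circ T$ vanishes on $E$, and so it is at most $1/10$ within
distance $\delta = 1/(10\ell)$ of $E$. The ball of radius $\delta\sqrt{n}$ in $\R^k$ contains the cube
$[-\delta,\delta]^k$, whose measure $\gamma_k$ is at least $(\delta/2)^k = (240L)^{-k}$. This proves
\eqref{LargeSublevel}.
\end{proof}

\section{Penalty terms with dimension-free smoothness}
\label{Sect_Upper}

We now show that the range of $k$ in Theorem~\ref{Thrm_Lower} cannot be enlarged by more than an absolute factor. The
idea is to cover the feasible set by small balls, split the balls into families of bounded overlap, and let the
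direction of $p$ select a family.

\subsection{Splitting a covering into multiple packings}

The next lemma uses the lattice argument of Rogers \cite{Rogers} and a random choice of centres. Random centres are a
standard source both of economical coverings \cite{ErdosRogers} and of dense multiple packings \cite{ZhangVatedka}. We
give a full proof, since we need the two properties at once.

\begin{lemma} \label{Lmm_Packing}
For any $\eta \in (0,1/4]$ there is an integer $m = m(\eta) \ge 2$ with the following property. For every $n$ and
$N = \lceil e^{5\eta n} \rceil$ there exist sets $Z_1, \ldots, Z_N \subset \R^n$ such that
\begin{enumerate}
\item every closed ball of radius $1 + \eta$ meets $Z_1 \cup \cdots \cup Z_N$;
\item every closed ball of radius $1 + 2\eta$ contains fewer than $m$ points of each $Z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the lattices that contain $4\mathbb{Z}^n$ and have no nonzero vector shorter than $4$. Their covolumes are
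bounded away from zero, so one of them, $\Lambda$, is maximal under inclusion. Every $y \in \frac{1}{2}\Lambda$ satisfies
$d(y,\Lambda) < 4$, since otherwise $\Lambda \cup (y + \Lambda)$ would be a larger lattice of the same kind. Hence the
covering radius $R$ of $\Lambda$ satisfies $R \le R/2 + 4$, i.e. $R \le 8$.

Closed balls of radius less than $2$ project injectively to the torus $\R^n/\Lambda$, and the volume of the torus is at
most that of a ball of radius $8$. Let $\mathcal{D}$ be a maximal $\eta$-separated subset of the torus. Comparing volumes
gives $|\mathcal{D}| \le (16/\eta)^n$.

Put $A = 2\eta^{-1} \ln(16/\eta)$. Take $N$ independent homogeneous Poisson processes on the torus, each with
$A e^{-4\eta n}$ points on average in a unit ball. A given unit ball misses all of them with probability at most
$\exp(-A e^{\eta n}) \le \exp(-A\eta n) = (16/\eta)^{-2n}$. So, with probability at least $15/16$, every unit ball centred
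in $\mathcal{D}$ contains a point of some process.

The number of points of one process in a ball of radius $1 + 3\eta$ has mean at most $A e^{-\eta n}$. It is therefore at
least $m$ with probability at most $A^m e^{-\eta n m}/m!$. Choose $m \ge 2$ with $\eta m \ge \ln(16/\eta) + 5\eta$ and
$A^m/m! \le 1/4$. The probability that this happens for some process and some centre in $\mathcal{D}$ is at most
$$
  2 e^{5\eta n} (16/\eta)^n A^m e^{-\eta n m}/m! \le 1/2.
$$
Take a realization that avoids both bad events, and lift it periodically to $\R^n$. Every point of the torus is within
$\eta$ of $\mathcal{D}$, so both claims follow.
\end{proof}

\begin{lemma} \label{Lmm_Bump}
Let $\eta \in (0,1/4]$ and $k \ge 1 + 5\eta n/\ln(1/\eta)$. For every nonempty closed set $E \subset \R^n$ there is a
$C^\infty$ function $g \colon \R^n \times \R^k \to [0,1]$ such that
\begin{enumerate}
\item $g(y,w) = 0$ whenever $d(y,E) \ge 3$;
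\item for every $y \in E$ there is a unit vector $w$ with $g(y,w) = 1$;
\item $\| Dg \| \le C/\eta$, and $\| D^s g \| \le C(s,\eta)$ for all $s \ge 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$ and $Z_1, \ldots, Z_N$ from Lemma~\ref{Lmm_Packing}, and put
$Z'_j = \{ z \in Z_j \mid d(z,E) \le 1 + \eta \}$. Define
$$
  b_z(y) = 1 - \theta\Big( \frac{|y-z| - 1 - \eta}{\eta} \Big), \quad
  S_j(y) = \Big( \sum_{z \in Z'_j} b_z(y)^m \Big)^{1/m}, \quad g_j = \theta(4S_j - 3).
$$
One has $\| Db_z \| \le 2/\eta$. Also $\| D^s b_z \| \le C(s,\eta)$, because each derivative of the Euclidean norm is
bounded independently of $n$ outside the unit ball. Near any point, fewer than $m$ terms of the sum are nonzero. By
H\"older's inequality, $\| DS_j \| \le 2m^{1/m}/\eta \le 4/\eta$ wherever $S_j > 0$. The function $g_j$ is locally constant
unless $(3/4)^m \le S_j^m \le 1$. Hence $g_j$ is of class $C^\infty$, with $\| Dg_j \| \le 32/\eta$ and
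$\| D^s g_j \| \le C(s,\eta)$.

If $g_j(y) > 0$, then $d(y,E) < 2 + 3\eta < 3$. If $y \in E$, then $|y-z| \le 1 + \eta$ for some $j$ and some $z \in Z_j$.
This $z$ belongs to $Z'_j$, so $S_j(y) \ge 1$ and $g_j(y) = 1$.

A maximal $\eta$-separated subset of the unit ball of $\R^{k-1}$ has at least $\eta^{-(k-1)} \ge e^{5\eta n}$ points.
Lifting it to a hemisphere gives $\eta$-separated unit vectors $w_1, \ldots, w_N \in \R^k$. Put
$$
  g(y,w) = \sum_{j=1}^N \Big( 1 - \theta\Big( \frac{4|w - w_j|}{\eta} - 1 \Big) \Big) g_j(y).
$$
The $j$-th summand and all its derivatives vanish unless $|w - w_j| < \eta/2$. These balls are disjoint, and
$g(y,w_j) = g_j(y)$. All three claims follow.
\end{proof}

\subsection{Construction of the penalty term}

It remains to combine the functions of Lemma~\ref{Lmm_Bump} over all scales. The result is an upper approximation of the
distance penalty term in the sense of \cite[Section~5]{Dolgopolik}.

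\begin{theorem} \label{Thrm_Upper}
There exist absolute constants $C_0$ and $L_0$ with the following property. Let $L \ge L_0$, $n \ge 1$ and
$$
  k \ge 1 + \frac{C_0 n}{L \ln L}.
$$
Then every nonempty closed set $\Omega \subset \R^n$ has an admissible penalty term $\varphi$ with $k$ parameters such
that
$$
  M_1(\varphi) \le L, \qquad M_s(\varphi) \le C(s,L) \quad \forall s \ge 2.
$$
Moreover, $\varphi$ is continuous, it is of class $C^\infty$ for $p \ne 0$, and
$d(x,\Omega) \le \varphi(x,p) \le d(x,\Omega) + 7|p|$.
\end{theorem}

\begin{proof}
Let $\eta \in (0,1/4]$ satisfy the assumption of Lemma~\ref{Lmm_Bump}; we choose it at the end of the proof. For
$i \in \mathbb{Z}$ put $r_i = 2^i/6$, and let $g^{(i)}$ be the function of that lemma for $E = r_i^{-1}\Omega$. Fix a
$C^\infty$ function $\chi \colon \R \to [0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. For $p \ne 0$
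define
$$
  \Theta(x,p) = \prod_{i \in \mathbb{Z}}
  \Big( 1 - \chi\big( 2^{-i}|p| \big) \, g^{(i)}\Big( \frac{x}{r_i}, \frac{p}{|p|} \Big) \Big) \in [0,1].
$$
Only the indices with $2^{i-1} < |p| < 2^{i+2}$ contribute. There are at most three of them, and they satisfy
$|p|/24 < r_i < |p|/3$. Hence $\Theta$ is of class $C^\infty$, and
\begin{equation} \label{ThetaBounds}
  \| D\Theta \| \le \frac{C}{\eta |p|}, \qquad \| D^s \Theta \| \le \frac{C(s,\eta)}{|p|^s}.
\end{equation}
Furthermore, $\Theta(x,p) < 1$ implies $d(x,\Omega) < |p|$.

Let $\varrho$ be a $C^\infty$ probability density supported in the unit ball of $\R^n$. For $t > 0$ put
$\Delta(x,t) = t + \int d(x - tz, \Omega) \varrho(z) \, dz$. This function is of class $C^\infty$, and
$d(x,\Omega) \le \Delta(x,t) \le d(x,\Omega) + 2t$. Define $\varphi(x,0) = d(x,\Omega)$ and
$$
  \varphi(x,p) = |p| \big( 1 + 4\Theta(x,p) \big) + \theta\big( 4\Theta(x,p) - 3 \big) \Delta(x,|p|), \qquad p \ne 0.
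$$
Clearly $|p| \le \varphi \le d(x,\Omega) + 7|p|$. If $\Theta = 1$, then $\varphi \ge \Delta \ge d(x,\Omega)$. If
$\Theta < 1$, then $\varphi \ge |p| > d(x,\Omega)$. This proves (A1) and the continuity of $\varphi$, and (A3) follows.

To check (A2), let $x \in \Omega$ and $t > 0$, and choose $i$ with $2^i \le t \le 2^{i+1}$. There is a unit vector $w$ with
$g^{(i)}(x/r_i,w) = 1$. Then $\Theta(x,tw) = 0$ and $\varphi(x,tw) = t$.

On $U$ one has $\Theta < 3/4$, so that $\varphi = |p|(1 + 4\Theta)$ there. By \eqref{ThetaBounds},
$M_s(\varphi) \le C(s,\eta)$ for all $s$, and $M_1(\varphi) \le C_1/\eta$ with an absolute constant $C_1 \ge 4$. Finally, put
$L_0 = C_1^2$ and $\eta = C_1/L$. Then $\eta \le 1/4$ and $\ln(1/\eta) \ge \frac{1}{2} \ln L$. Therefore the assumption of
Lemma~\ref{Lmm_Bump} is satisfied with $C_0 = 10 C_1$.
\end{proof}

\begin{corollary}
Let $\{ k_n \}$ be a sequence of positive integers. The following statements are equivalent:
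\begin{enumerate}
\item for all large $n$, the orthant $\R^n_-$ has an admissible penalty term with $k_n$ parameters whose constants $M_1$,
$M_2$ and $M_3$ are bounded independently of $n$;
\item for all large $n$, every nonempty closed subset of $\R^n$ has an admissible penalty term with $k_n$ parameters for
which each $M_s$ is bounded independently of $n$ and of the set;
\item $\liminf_{n \to \infty} k_n/n > 0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{Thrm_Lower} shows that the first statement implies the third. The third implies the second by
Theorem~\ref{Thrm_Upper}, applied with any $L \ge L_0$ such that $C_0/(L \ln L) < \liminf k_n/n$. The first is a special
case of the second.
\end{proof}

\begin{remark}
(i) The derivative bounds of Theorem~\ref{Thrm_Upper} cannot be extended from $U$ to the whole set $\{ p \ne 0 \}$ while
the inequality $\varphi \le d(x,\Omega) + 7|p|$ is kept. Indeed, for $\Omega = \R^n_-$ and $|p| = 1$ the function
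$\theta(\varphi(\cdot,p) - 7)$ vanishes on $\Omega$ and equals $1$ at distance at least $8$ from $\Omega$. After a shift and
a dilation, Proposition~\ref{Prp_Sublevel} and \eqref{OrthantMeasure} exclude dimension-free bounds on its first three
derivatives.

\noindent (ii) We do not claim that the penalty term of Theorem~\ref{Thrm_Upper} is convex, efficiently computable, or
feasibility-preserving in the sense of \cite{Dolgopolik}. Nor does the construction provide a continuous choice of $p$
in (A2). It therefore shows that Theorem~\ref{Thrm_Lower} is sharp, but it does not settle whether the dependence on $L$
in Theorem~\ref{Thrm_LowerSelection} is optimal. The linear dependence on $n$ in the latter theorem is optimal, as
squared slack variables show.
\end{remark}

\end{document}
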